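# How Much Noise Can Noisy SIGNSGD Cancel? Tight Bounds for Averaging with Pairwise Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Private distributed learning has to limit both communication and noise. Noisy SIGNSGD sends one bit per coordinate, and Jin & Dai (2025) show that with independent noise its privacy-utility tradeoff is comparable to that of the Gaussian mechanism. The Gaussian mechanism, however, improves by a factor of order $M$ when $M$ workers use pairwise secret keys to cancel their noise. We determine how much of this gain is available to Noisy SIGNSGD. The server sees all messages but no keys, and it averages the signs with a scaling that retains at least half of the signal. Gradients lie in $[-c,c]^d$, and the per-round privacy target $\mu\le1$ is that of Gaussian noise of scale $\sigma\ge c$. For symmetric noise, including Gaussian and logistic noise, the gain is at most a constant. For arbitrary noise under exact Gaussian differential privacy, with sensitivity at most $2c$, it is $O(1+\log\min\{M,\sigma/c\})$. Under Rényi differential privacy of orders from 2 to $\max\{2,(\sigma/c)^{2/3}\}$, it is $O(\min\{M,(\sigma/c)^{2/3}\})$. For even $M$, all three bounds are attained up to constants, the last two by one family of skewed noise distributions.

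## 1. Introduction

In distributed learning, workers repeatedly send gradients to a server. The gradients are expensive to transmit and can reveal the training data. Noisy SIGNSGD (Chen et al., 2020) addresses both problems by sending the signs of perturbed gradients. Jin & Dai (2025) quantify the privacy amplification provided by the sign. They find that it compensates for the loss of signal, so that compression to one bit is essentially free.

That comparison uses independent noise, for which the Gaussian mechanism has error $\sigma^2/M$ per coordinate. A standard improvement requires no trust in the server. Each pair of workers shares a secret key and derives a noise term from it, which one adds and the other subtracts. The error then falls to $O(\sigma^2/M^2)$ (Sabater et al., 2022; Allouah et al., 2024; Vithana et al., 2024).

We ask whether Noisy SIGNSGD can be improved in the same way. There is an obstacle: a worker must combine several keys to stay private, but a sign cannot represent a sum of several independent terms. We show that this obstacle determines the optimal error. Our contributions are as follows.

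- We prove lower bounds for all one-bit compressors built from pairwise keys, when the server averages the signs and retains at least half of the signal. With Gaussian or logistic noise, the sign loses a factor of order $M$ against uncompressed messages.
- We construct skewed noise that attains the bounds for an even number of workers, against a server that holds no keys. Under Rényi privacy of bounded order, the optimal error per coordinate is $\Theta(\sigma^2/M^2+\sigma^{4/3}c^{2/3}/M)$ for $\mu\le1$ and $\sigma\ge c$.
- For smooth objectives with bounded gradients, we show that this noise gives Noisy SIGNSGD the same $1/M$ privacy term as DP-SGD with a trusted server. This holds under Rényi accounting, after sufficiently many rounds.

## 2. Related Work

**Private Sign-based Compressors:** Jang et al. (2024) propose logistic noise for sign compression. Jin & Dai (2025) compare it with Gaussian noise through $f$-DP, and analyze both averaging (their Scheme I) and majority vote (their Scheme II). In both works, the noise is not correlated across workers.

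**Correlated Noise:** Pairwise-cancelling Gaussian noise attains the trusted-server rate with real-valued messages (Sabater et al., 2022; Allouah et al., 2024; Vithana et al., 2024). Pathegama et al. (2026) approach the optimal trusted-server cost under pure DP with general correlated additive noise. Secure aggregation (Bonawitz et al., 2017; Kairouz et al., 2021) uses larger alphabets and modular decoding, so our lower bounds do not apply to it.

**Correlated Quantization:** Suresh et al. (2022) correlate rounding thresholds without a privacy constraint. The closest work to ours is CorBin-FL (Salehi et al., 2024), which pairs the workers and anticorrelates their one-bit quantizers. Its local privacy guarantee concerns each message separately. We protect all messages jointly, since the server can compare correlated messages, and we let every worker share a key with every other worker. To our knowledge, the optimal error in this setting was not known.

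**Tools:** Lemma 2 below is a form of the theorem of Friedgut, Kalai & Naor (2002), which Jendrej et al. (2015) and Rubinstein & Safra (2015) extend to general independent variables. We include a short proof. Our construction uses the fact that an OR of rare bits is nearly linear (see Filmus, 2016). It also draws on two ideas from the shuffle model: masking with cancelling $\pm1$ messages (Ghazi et al., 2020), and hiding one user among identically distributed others (Balle et al., 2019; Feldman et al., 2021).

## 3. Problem Setup and Preliminaries

### 3.1. Problem Setup

There are $M\ge2$ workers, and worker $m$ holds $x_m\in[-c,c]^d$. The server estimates $\bar x=\frac1M\sum_m x_m$.

**Definition 1 (Pairwise-key Sign Scheme).** Each pair of workers shares a random key $k_{mm'}=k_{m'm}$, and each worker also has private randomness. All these variables are mutually independent and independent of the inputs. Worker $m$ sends $z_m(x_m)\in\{-1,1\}^d$, an arbitrary function of its input, its keys and its private randomness. For a fixed $\kappa>0$, the server outputs
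$$\hat g=\frac{\kappa}{M}\sum_m z_m(x_m).$$
The error of the scheme is
$$\mathcal E=\sup_{x_1,\dots,x_M}\frac1d\,\mathbb E\|\hat g-\bar x\|_2^2 .$$
The scheme is *balanced* if $\mathbb E z_m(0)=0$ for every $m$.

This includes $z_m=sign(x_m+n_m)$ for any noise $n_m$ computed from the worker's keys and private randomness. The keys may have any length, and the noise may be dependent across coordinates. Continuous symmetric noise gives a balanced scheme.

To exclude estimators that ignore the data, we make the following assumption.

**Assumption 1.** (Retained signal). For all $m$, all $x\in[-c,c]^d$ and all coordinates $i$ with $x_i\ne0$,
$$\kappa\,\frac{\mathbb E z_{m,i}(x)-\mathbb E z_{m,i}(0)}{x_i}\ge\frac12 .$$

Every unbiased scheme satisfies this with ratio 1. Gaussian and logistic noise of scale $s\ge c$ also satisfy it, with the scalings $\kappa=s\sqrt{\pi/2}$ and $\kappa=2s$ used by Jin & Dai.

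### 3.2. Differential Privacy

Two input collections are neighbors if they differ for one worker, by at most $\Delta$ in Euclidean norm. We take $0<\Delta\le2c\sqrt d$, the diameter of the cube. Let $P$ and $Q$ be the laws of the whole transcript $(z_1,\dots,z_M)$ under neighboring inputs. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Definition 2** (Dong et al., 2022). A scheme is $\mu$-GDP if, for all such $P$ and $Q$, every test with type I error $a$ has type II error at least $\Phi(\Phi^{-1}(1-a)-\mu)$.

**Definition 3** (following Mironov, 2017). For $\omega\ge2$, a scheme is $(\mu,\omega)$-Rényi private if, for all such $P$ and $Q$ and all $\alpha\in[2,\omega]$,
$$D_\alpha(Q\|P):=\frac{1}{\alpha-1}\ln\mathbb E_P\Big(\frac{dQ}{dP}\Big)^\alpha\le\frac{\alpha\mu^2}{2}.$$

**Lemma 1** (Dong et al., 2022; Mironov, 2017). *Both notions are preserved by post-processing, and in both the values of $\mu^2$ add under adaptive composition. For a $\mu$-GDP scheme, each pair $(P,Q)$ is the image of $(\mathcal N(0,1),\mathcal N(\mu,1))$ under a common randomized map. In particular, $\mu$-GDP implies $(\mu,\omega)$-Rényi privacy for every $\omega$.*

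Throughout, we write
$$\sigma=\Delta/\mu,\qquad \rho=\sigma/c,\qquad R=\min\{M,\rho\},$$
and assume $\rho\ge1$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

Independent Gaussian noise has error $\sigma^2/M$ at this privacy level. We therefore call $\sigma^2/(M\mathcal E)$ the *gain* of a scheme.

## 4. Noise Cancellation in Noisy SIGNSGD

### 4.1. Lower Bounds for Generic Sign-based Compressors

**Theorem 1.** *Let $\mu\le1$ and $\rho\ge1$. Consider a pairwise-key sign scheme that satisfies Assumption 1 and is $(\mu,2)$-Rényi private.*

*(a) If the scheme is balanced, then $\mathcal E\gtrsim\sigma^2/M$.*

*(b) In all cases,*
$$\mathcal E\gtrsim\frac{\sigma^2}{M^2}+\frac{\sigma^{4/3}c^{2/3}}{M}.$$

*(c) If the scheme is $\mu$-GDP and $\Delta\le2c$, then*
$$\mathcal E\gtrsim\frac{\sigma^2}{M(1+\ln R)}.$$

*Sketch of Proof.* Two workers have only one key in common. Hence the only parts of a message that can be cancelled are those that depend on a single key. A sign that is nearly a sum of such parts either has small variance or depends mostly on one key. In the second case, cancellation lets the server remove the noise by adding the messages of two workers, and privacy limits this.

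Quantitatively, these facts give $M\mathcal E\gtrsim\sigma^4/\kappa^2$. Rounding to a grid of width $2\kappa$ gives $M\mathcal E\gtrsim c\kappa$. Eliminating $\kappa$ yields the exponent $4/3$. The complete proof is in Appendix A.1. □

**Remark 1.** Let the pairwise terms and the private noise all be Gaussian with variance $2\sigma^2/M$. In each coordinate, the noise covariance across workers is $\frac{2\sigma^2}{M}((M+1)I-\mathbf 1\mathbf 1^\top)$. The diagonal entries of its inverse are at most $1/\sigma^2$. The uncompressed messages are therefore $\mu$-GDP, with error $2\sigma^2/M^2$. By part (a), averaging their signs increases the error by a factor $\Omega(M)$. No other symmetric noise avoids this loss, however much privacy amplification the sign provides.

### 4.2. A Skewed Compressor That Attains the Bounds

Part (a) shows that the signs must be unbalanced. In Algorithm 1, half of the workers send $-1$ by default and the other half send $+1$. A rare shared bit tells one worker from each half to change its sign, and the two changes cancel. The input controls the small probability that a worker skips the change.

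---

**Algorithm 1** Skewed NoisySign Compressor (run independently for each coordinate)

**Input:** $M=2K$ workers, split into halves $\mathcal H_+$ and $\mathcal H_-$. Parameters $p\in(0,1/32]$ and $h\in(0,p/c]$.

1. Each pair in $\mathcal H_+\times\mathcal H_-$ shares a Bernoulli$(\beta)$ bit, where $(1-\beta)^K=1-p$.
2. A worker is *triggered* if at least one of its $K$ bits equals 1.
3. A triggered worker privately draws $n_m$ uniformly from $[-c-p/h,\,-c+(1-p)/h]$. Every other worker sets $n_m=-2c$.
4. Workers in $\mathcal H_+$ send $sign(x_m+n_m)$, and workers in $\mathcal H_-$ send $sign(x_m-n_m)$.
5. The server averages with $\kappa=1/(2ph)$.

---

**Theorem 2.** *Let $M$ be even and $\rho\ge1$. For each item below, there is an unbiased pairwise-key sign scheme, sending the sign of the input plus noise, with the stated properties.*

*(a) It is balanced and $\mu$-GDP, and $\mathcal E\le4\sigma^2/M$.*

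*(b) It is $(\mu,\omega)$-Rényi private with $\omega=\max\{2,\rho^{2/3}\}$, and*
$$\mathcal E\le162\max\Big\{\frac{4\sigma^2}{M^2},\ \frac{\sigma^{4/3}c^{2/3}}{M}\Big\}.$$

*(c) It is $\mu$-GDP, and $\mathcal E\lesssim\sigma^2/(M(1+\ln R))$.*

*Sketch of Proof.* Cancellation fails only when a worker skips or has two active bits. Each event has probability $O(p^2)$, which gives $\mathcal E=O(1/(Mh^2))$.

The server may detect that someone skipped, but a worker who skips looks like one who was not triggered. As a result, the Fisher information about one input is only $O(h^2(p+1/M))$. For $p\ge4/M$, this allows $h$ of order $1/(\sigma\sqrt p)$. The constraint $h\le p/c$ then requires $p\gtrsim\rho^{-2/3}$. Under exact GDP, the factor $p$ in the privacy bound is replaced by $1/\ln(1/p)$. The complete proof is in Appendix A.2. □

*Table 1. Optimal gain of pairwise-key sign schemes under Assumption 1, for even $M$, $\mu\le1$ and $\rho\ge1$. Uncompressed messages achieve a gain of order $M$.*

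| Signs | Privacy of the transcript | Optimal gain |
|---|---|---|
| Balanced | GDP or Rényi | $\Theta(1)$ |
| Arbitrary | GDP, with $\Delta\le2c$ | $\Theta(1+\ln\min\{M,\rho\})$ |
| Arbitrary | Rényi, with $2\le\omega\le\max\{2,\rho^{2/3}\}$ | $\Theta(\min\{M,\rho^{2/3}\})$ |

**Remark 2.** To protect a worker's entire vector, take $\Delta=2c\sqrt d$. The optimal Rényi gain is then $\Theta(\min\{M,(d/\mu^2)^{1/3}\})$. Averaged signs thus attain the trusted-server rate exactly when $d=\Omega(M^3\mu^2)$.

**Remark 3.** The exact scalar tradeoff function of Jin & Dai (their Equation 12) touches that of the Gaussian mechanism at its corner. Their factor $\pi/2$ in $\mu^2$ arises when many small privacy losses are added. Table 1 shows that, with pairwise keys, the gap between exact GDP and moment-based accounting can be polynomial in $\rho$.

## 5. Convergence of Noisy SIGNSGD with Pairwise Keys

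Consider minimizing $F=\frac1M\sum_m f_m$. In each round, the workers apply the scheme of Theorem 2(b) to their stochastic gradients, using fresh keys. The server then sets $w^{(t+1)}=w^{(t)}-\eta\hat g^{(t)}$.

**Assumption 2.** (Objective). $F$ is $L$-smooth, and $F(w^{(0)})-\inf F\le F_0$.

**Assumption 3.** (Gradients). Given the past, the stochastic gradients are independent across workers, unbiased for $\nabla f_m$, and contained in $[-c,c]^d$. For every model and minibatch draw, a neighboring dataset changes only one worker's gradient, by at most $\Delta$.

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold and that $M$ is even. Fix a total budget $\mu_T$ for $T$ rounds, and suppose $\sigma=\Delta\sqrt T/\mu_T\ge c$. Then the full transcript is $(\mu_T,\max\{2,\rho^{2/3}\})$-Rényi private. For a suitable constant $\eta$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|_2^2\lesssim\frac{LF_0}{T}+\sqrt{LF_0d}\left(\frac{\Delta}{M\mu_T}+\frac{(\Delta/\mu_T)^{2/3}c^{1/3}}{\sqrt M\,T^{1/6}}\right).$$

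**Remark 4.** Once $T\ge M^3c^2\mu_T^2/\Delta^2$, the first term in parentheses dominates. This is the usual privacy term for SGD in which a trusted server adds Gaussian noise to the average. The same argument with independent noise gives $1/\sqrt M$ in place of $1/M$. The bound in Theorem 3 of Jin & Dai does not improve with $M$.

## 6. Conclusion

For the three settings in Table 1, we have determined how far pairwise keys can improve Noisy SIGNSGD with averaging. Symmetric noise gains only a constant, while skewed noise gains a logarithm or a polynomial, depending on the privacy notion.

The constants are not optimized, and we report no experiments. The construction does not protect against workers who give their keys to the server. The lower bounds do not cover majority vote or other nonlinear decoders. Under exact GDP with $\Delta>2c$, our upper and lower bounds do not match.

# A. Proofs

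## A.1. Proof of Theorem 1

We first prove three lemmas.

**Lemma 2.** *Let $f\in\{-1,1\}$ be a function of finitely many independent keys $k_j$ and of independent private randomness. Put*
$$v=\operatorname{Var}f,\qquad w_j=\operatorname{Var}\mathbb E[f\mid k_j],\qquad\delta=v-\sum_jw_j .$$
*Then $v\,(v-\max_jw_j)\le66\,\delta$.*

*Proof.* Split the keys into two groups $X$ and $Y$, and put the private randomness in $X$. Let $X'$ and $Y'$ be independent copies, and set
$$D=f(X,Y)-f(X',Y)-f(X,Y')+f(X',Y').$$

The function $f^\circ=f-\mathbb E[f|X]-\mathbb E[f|Y]+\mathbb Ef$ is the residual of $f$ after projection onto sums of a function of $X$ and a function of $Y$. These include all sums of functions of single keys, so $\mathbb E(f^\circ)^2\le\delta$. Replacing $f$ by $f^\circ$ leaves $D$ unchanged and makes its four terms orthogonal. Hence $\mathbb ED^2\le4\delta$.

If both $f(X',Y)$ and $f(X,Y')$ differ from $f(X,Y)$, then $|D|\ge2$. This happens with probability at most $\delta$. Given $(X,Y)$, the two events are independent. The first has conditional probability at least
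$$\frac{1-|\mathbb E[f|Y]|}{2}\ge\frac{\operatorname{Var}(f|Y)}4,$$
and the second at least $\operatorname{Var}(f|X)/4$. Since $X$ and $Y$ are independent,
$$\mathbb E\operatorname{Var}(f|Y)\cdot\mathbb E\operatorname{Var}(f|X)\le16\delta .$$

Moreover, $\mathbb E\operatorname{Var}(f|Y)\ge\operatorname{Var}\mathbb E[f|X]\ge\sum_{j\in X}w_j$, and the same holds with $X$ and $Y$ exchanged. Averaging over a uniformly random split gives $\sum_{j\ne j'}w_jw_{j'}\le64\delta$, where the sum is over ordered pairs.

With $W=\sum_jw_j$ and $w_*=\max_jw_j$, it follows that $W(W-w_*)\le64\delta$. Since $v=W+\delta\le1$,
$$v(v-w_*)\le W(W-w_*)+2\delta\le66\delta.\qquad\square$$

The next lemma is the main step. It shows that a sum of signs can have small variance only if the noise is already small within single workers or pairs.

**Lemma 3.** *Let $s_m\in\{-1,1\}$ be a function of the keys and private randomness of worker $m$. Put*
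$$v_m=\operatorname{Var}s_m,\qquad\tau_m=\min\Big\{v_m,\ \min_{m'\ne m}\operatorname{Var}(s_m+s_{m'})\Big\}.$$
*Then*
$$\operatorname{Var}\Big(\sum_ms_m\Big)\ge\frac1{528}\sum_mv_m\tau_m .$$

*Proof.* Let $g_{mm'}=\mathbb E[s_m\mid k_{mm'}]-\mathbb Es_m$ and $r_m=s_m-\mathbb Es_m-\sum_{m'\ne m}g_{mm'}$. Define
$$w_{mm'}=\mathbb Eg_{mm'}^2,\qquad\delta_m=\mathbb Er_m^2,\qquad e_{mm'}=\mathbb E(g_{mm'}+g_{m'm})^2 .$$
Each $r_m$ is orthogonal to every function of a single key. Given $k_{mm'}$, the variables $r_m$ and $r_{m'}$ are independent with mean zero, so they are orthogonal too. Therefore
$$\operatorname{Var}\Big(\sum_ms_m\Big)=\sum_m\delta_m+\sum_{m<m'}e_{mm'}.\tag{1}$$

Let $\pi(m)$ be an index $m'$ that maximizes $w_{mm'}$. Put $b_m=v_m-w_{m\pi(m)}$ and $u_m=v_mb_m$. By Lemma 2,
$$b_m^2\le u_m\le66\delta_m .$$
For $m'=\pi(m)$, the triangle inequality gives
$$v_m=b_m+w_{mm'}\le b_m+2e_{mm'}+2w_{m'm}.\tag{2}$$

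*Case 1: $m'=\pi(m)$ and $\pi(m')=m$.* By orthogonality, $\operatorname{Var}(s_m+s_{m'})=b_m+b_{m'}+e_{mm'}$. Multiplying (2) by $b_{m'}\le1$ gives
$$v_mb_{m'}\le\tfrac12(u_m+u_{m'})+2e_{mm'}+2u_{m'}.$$
Hence $v_m\tau_m\le\frac32u_m+\frac52u_{m'}+3e_{mm'}$. The two workers together contribute at most $4u_m+4u_{m'}+6e_{mm'}$.

*Case 2: $m'=\pi(m)$ and $\pi(m')\ne m$.* Multiply (2) by $v_m\le1$ and use $2v_mw_{m'm}\le v_m^2/2+2w_{m'm}^2$. This gives
$$v_m\tau_m\le v_m^2\le2u_m+4e_{mm'}+4w_{m'm}^2 .$$
For fixed $m'$, the values $w_{m'm}$ that occur in this case sum to at most $b_{m'}$. Their squares therefore sum to at most $u_{m'}$.

Each unordered pair $\{m,m'\}$ occurs at most once across the two cases. Summing,
$$\sum_mv_m\tau_m\le8\sum_mu_m+6\sum_{m<m'}e_{mm'}.$$
The claim follows from (1) and $u_m\le66\delta_m$. □

**Lemma 4.** *Let $P$ and $Q$ be neighboring transcript laws of a $\mu$-GDP scheme, and let $Y$ be an integer-valued statistic. For every real $r\ge2$,*
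$$|\mathbb E_QY-\mathbb E_PY|\le(2\operatorname{Var}_PY)^{1-1/r}\sqrt{e^{(r-1)\mu^2}-1}.$$

*Proof.* Let $y_0$ be an integer nearest to $\mathbb E_PY$. Then $(\mathbb E_PY-y_0)^2\le\operatorname{Var}_PY$. Since $Y-y_0$ is an integer,
$$\mathbb E_P|Y-y_0|^{r/(r-1)}\le\mathbb E_P(Y-y_0)^2\le2\operatorname{Var}_PY.$$

By Lemma 1, we may realize $Y$ under $P$ as a randomized function of $G\sim\mathcal N(0,1)$. Writing $\Lambda_\nu=e^{\nu G-\nu^2/2}$, we then have
$$\mathbb E_QY-\mathbb E_PY=\mathbb E[(Y-y_0)(\Lambda_\mu-1)].$$

Gaussian hypercontractivity (Nelson, 1973) states that the Ornstein–Uhlenbeck operator with correlation $(r-1)^{-1/2}$ is a contraction from $L^2$ to $L^r$. This operator maps $\Lambda_{\mu\sqrt{r-1}}-1$ to $\Lambda_\mu-1$. Hence $\|\Lambda_\mu-1\|_r^2\le e^{(r-1)\mu^2}-1$, and Hölder's inequality completes the proof. □

*Proof of Theorem 1.* Put $\theta=\sigma/\kappa$ and $Z_i=\sum_mz_{m,i}$. Let $P$ be the transcript law when all inputs are zero. Under $P$, let $v_{m,i}$ and $\tau_{m,i}$ be the quantities of Lemma 3 for coordinate $i$. Then
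$$\mathcal E\ge\frac{\kappa^2}{M^2d}\sum_i\operatorname{Var}_PZ_i\ge\frac{\kappa^2}{528M^2d}\sum_{m,i}v_{m,i}\tau_{m,i}.\tag{3}$$

**Step 1: privacy.** Fix $m$. For each $i$, let $Y_i$ be the sum of $z_{m',i}$ over some set of workers that contains $m$. The set may depend on $i$.

For $\xi\in\{-1,1\}^d$, let $Q_\xi$ be the law obtained by changing the input of worker $m$ to $\Delta\xi/(2\sqrt d)$. This is a neighboring input in the cube, so $\chi^2(Q_\xi\|P)\le e^{\mu^2}-1\le2\mu^2$.

By Assumption 1, the change increases the mean of $\langle\xi,Y\rangle$ by at least $\Delta\sqrt d/(4\kappa)$. The Cauchy–Schwarz inequality gives
$$\frac{\Delta^2d}{16\kappa^2}\le2\mu^2\operatorname{Var}_P\langle\xi,Y\rangle .$$
Averaging over $\xi$ yields $\frac1d\sum_i\operatorname{Var}_PY_i\ge\theta^2/32$.

We apply this twice: with $Y_i=Z_i$, and with the worker or pair that attains $\tau_{m,i}$. The results are
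$$\mathcal E\ge\frac{\sigma^2}{32M^2},\qquad\frac1d\sum_i\tau_{m,i}\ge\frac{\theta^2}{32}.\tag{4}$$
In a balanced scheme $v_{m,i}=1$, so (3) and (4) prove (a).

**Step 2: rounding.** This step is similar in spirit to the quantization lower bounds of Suresh et al. (2022). Assumption 1 at the inputs $\pm c\mathbf 1$ implies $\kappa\ge c/2$. Put $a=c/4$, and give the workers independent inputs, each uniform on $\{a\mathbf 1,-a\mathbf 1\}$.

Condition on all keys and private randomness. The terms $\kappa z_{m,i}-x_{m,i}$ are then independent across $m$, with variances $(\kappa J_{m,i}-a)^2$, where
$$J_{m,i}=\frac{z_{m,i}(a\mathbf 1)-z_{m,i}(-a\mathbf 1)}2\in\{-1,0,1\}.$$
We have $J_{m,i}^2\ge J_{m,i}$ and $\kappa\ge2a$. Assumption 1 gives $\kappa\mathbb EJ_{m,i}\ge a/2$. Thus
$$\mathbb E(\kappa J_{m,i}-a)^2\ge(\kappa-2a)\,\kappa\mathbb EJ_{m,i}+a^2\ge\frac{a\kappa}2 .$$
Summing over the workers,
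$$M\mathcal E\ge c\kappa/8.\tag{5}$$

**Step 3: part (b).** Since $v_{m,i}\ge\tau_{m,i}$, Jensen's inequality with (3) and (4) gives
$$M\mathcal E\gtrsim\kappa^2\theta^4=\sigma^4/\kappa^2.$$
Multiplying by the square of (5) gives $(M\mathcal E)^3\gtrsim\sigma^4c^2$. Together with the first bound in (4), this proves (b).

**Step 4: part (c).** Since $\Delta\le2c$, we have $\mu\le\min\{1,2/\rho\}$. For $3\le r\le3+\ln\rho$, it follows that $(r-1)\mu^2\le3$, and hence $e^{(r-1)\mu^2}-1\le9r\mu^2$.

Let $Y$ be any of $z_{m,i}$, $z_{m,i}+z_{m',i}$ and $Z_i$. Changing only $x_{m,i}$ from $0$ to $\Delta/2\le c$ increases the mean of $Y$ by at least $\mu\theta/4$. Lemma 4 gives
$$2\operatorname{Var}_PY\ge\Big(\frac{\theta}{12\sqrt r}\Big)^{1+1/(r-1)}.\tag{6}$$

We may assume $M\mathcal E\le\sigma^2$, since otherwise (c) holds. Then (5) gives $\theta\ge1/(8\rho)$. Taking $r=3$ and $Y=Z_i$ in (6) gives $\mathcal E\gtrsim\sigma^2\theta^{-1/2}/M^2$, so also $\theta\gtrsim M^{-2}$. Hence $\theta\gtrsim R^{-2}$.

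Now take $r=3+\ln R$. Then $(\theta/(12\sqrt r))^{1/(r-1)}\gtrsim1$, so (6) gives
$$v_{m,i}\ge\tau_{m,i}\gtrsim\theta/\sqrt r .$$
Substituting in (3) yields $\mathcal E\gtrsim\sigma^2/(Mr)$, which proves (c). □

## A.2. Proof of Theorem 2

Consider one coordinate of Algorithm 1. A triggered worker *fires* if it sends the opposite of its default sign, and *skips* otherwise. Each worker is triggered with probability $p$. A triggered worker skips with probability $p+t_m$, where
$$t_m=\begin{cases}h(c-x_m),&m\in\mathcal H_+,\\ h(c+x_m),&m\in\mathcal H_-.\end{cases}$$
In both cases $0\le t_m\le2hc\le2p$.

**Lemma 5.** *Algorithm 1 is unbiased, and $\mathcal E\le18/(Mh^2)$.*

*Proof.* Let $N_+$ and $N_-$ be the numbers of workers that fire in the two halves. Then $\sum_mz_m=2(N_+-N_-)$, which has mean $2ph\sum_mx_m$. This proves unbiasedness.

Let $D_m\sim\mathrm{Bin}(K,\beta)$ be the number of active bits of worker $m$, and put
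$$U_m=D_m-\mathbb 1\{m\text{ fires}\}=(D_m-1)_++\mathbb 1\{m\text{ skips}\}.$$
Since $K\beta\le-\ln(1-p)\le32p/31$,
$$\mathbb EU_m^2\le2\,\mathbb E[D_m(D_m-1)]+6p^2\le9p^2 .$$

Every active bit is counted once in each half, so
$$N_+-N_-=\sum_{m\in\mathcal H_-}U_m-\sum_{m\in\mathcal H_+}U_m .$$
The $U_m$ within one half are independent. Using $\operatorname{Var}(A-B)\le2\operatorname{Var}A+2\operatorname{Var}B$, we get $\operatorname{Var}(N_+-N_-)\le18Mp^2$. Dividing by $(Mph)^2$ completes the proof. □

For privacy, fix a worker $m\in\mathcal H_+$ and the inputs of all other workers. The case $m\in\mathcal H_-$ is symmetric. Write $t=t_m$.

**Lemma 6.** *The transcript is a post-processing, not depending on $t$, of an observation with law $P_t=(1+tS)P_0$. Here $\mathbb E_0S=0$ and $1+tS\ge0.9$. With $\ell=\ln(1/p)$,*
$$\mathbb E_0\big[S^2e^{|S|}\big]\le8p\quad\text{if }K\ge2/p,\tag{7}$$
$$\mathbb E_0\,e^{\ell S^2/2}\le2\quad\text{if }K\ge2\ell/p^2.\tag{8}$$

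*Proof.* Any other worker $m'$ can be simulated from one with $t_{m'}=0$, by resetting a fired message to its default with probability $t_{m'}/(1-p)$. We may therefore assume that $t_{m'}=0$ for all $m'\ne m$.

Let the observation be $(A,N)$, where $A$ is the set of workers in $\mathcal H_+$ that fire and $N$ is the number in $\mathcal H_+$ that skip. The set $A$ determines the messages of $\mathcal H_+$.

View the shared bits as a matrix with rows indexed by $\mathcal H_+$. Condition on the state of each worker in $\mathcal H_+$: untriggered, firing or skipping. The untriggered rows are then zero. The other rows are independent, each with the law of a row conditioned to be nonzero. The messages of $\mathcal H_-$ depend on the matrix only through the entrywise OR of its rows. Their conditional law therefore depends only on $|A|+N$, which proves the post-processing claim.

The states in $\mathcal H_+$ are independent. Their joint likelihood ratio against $t=0$ is
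$$1+t\Big(\frac{\mathbb 1\{m\text{ skips}\}}p-\frac{\mathbb 1\{m\text{ fires}\}}{1-p}\Big).$$
At $t=0$ the states are also identically distributed. Put $n=K-|A|$. Taking the conditional expectation given $(A,N)$ yields $P_t=(1+tS)P_0$, with
$$S=\begin{cases}-1/(1-p),&m\in A,\\ N/(np),&m\notin A.\end{cases}$$
In particular, $\mathbb E_0S=0$ and $1+tS\ge1-2/31\ge0.9$.

Under $P_0$ and given $A$, we have $N\sim\mathrm{Bin}(n,q)$ with $q=p^2/(1-p+p^2)$. Put $\gamma=q/p$, so that $\gamma\le32p/31\le1/31$. A union bound over sets of firing workers gives
$$P_0(n<K/2)\le2^Kp^{K/2}\le8^{-K/2}.$$
Under either hypothesis, $K\ge2/p\ge64$. We split each expectation into three events.

*Event 1: $m\in A$.* This has probability $p(1-p)$. Its contribution to (7) is at most $\frac{32}{31}e^{32/31}p\le3p$. Its contribution to (8) is at most $p^{1-1/(2(1-p)^2)}\le p^{0.4}\le1/4$.

*Event 2: $m\notin A$ and $n\ge K/2$.* Condition on $A$. Then $S=\lambda N$, where $\lambda=1/(np)\le1$ and $nq\lambda=\gamma$. Differentiating the binomial moment generating function twice gives
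$$\begin{aligned}\mathbb E_0[S^2e^S\mid A]&\le\lambda^2\big(nqe^\lambda+n^2q^2e^{2\lambda}\big)e^{nq(e^\lambda-1)}\\&\le(e\gamma+e^2\gamma^2)e^{2\gamma}\le4p .\end{aligned}$$

For (8), we have $n\ge\ell/p^2$, so
$$\ell S^2/2\le n(N/n-q)^2+\ell\gamma^2,\qquad\text{where }\ell\gamma^2\le0.01 .$$
Let $G$ be an independent standard normal variable. Hoeffding's lemma gives
$$\mathbb Ee^{n(N/n-q)^2}=\mathbb Ee^{\sqrt{2n}\,G(N/n-q)}\le\mathbb Ee^{G^2/4}=\sqrt2 .$$
The contribution to (8) is therefore at most $1.5$.

*Event 3: $m\notin A$ and $n<K/2$.* Here $0\le S\le1/p\le K/2$. The contribution to (7) is at most $(K/2)^2(e/8)^{K/2}\le2/K\le p$. The contribution to (8) is at most $e^{K/4}8^{-K/2}\le1/4$.

Adding the three contributions proves (7) and (8). □

**Lemma 7.** *Suppose that one worker's vector changes from $x$ to $x'$ in Algorithm 1.*

*(i) If $K\ge2/p$, the transcript laws satisfy $D_\alpha\le\frac\alpha2\cdot9ph^2\|x-x'\|_2^2$ for $2\le\alpha\le1/(3hc)$.*

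*(ii) If $K\ge2\ell/p^2$, they satisfy GDP with parameter $3h\|x-x'\|_2/\sqrt\ell$.*

*Proof.* By Lemmas 1 and 6, it suffices to compare $P_t$ and $P_{t'}$ in one coordinate, where $|t-t'|=h|x_i-x_i'|$.

(i) Write $dP_t/dP_{t'}=1+u$, with
$$u=\frac{(t-t')S}{1+t'S}.$$
Then $\mathbb E_{t'}u=0$ and $\alpha|u|\le2\alpha hc|S|/0.9\le|S|$. For $\alpha\ge2$, Taylor's theorem gives
$$(1+u)^\alpha\le1+\alpha u+\tfrac12\alpha(\alpha-1)u^2e^{\alpha|u|}.$$
By (7),
$$\mathbb E_{t'}\big[u^2e^{\alpha|u|}\big]\le\frac{(t-t')^2}{0.9}\,\mathbb E_0\big[S^2e^{|S|}\big]\le9p(t-t')^2 .$$
Taking expectations and using $\ln(1+y)\le y$ proves (i).

(ii) Fix an event $E$ with $0<P_0(E)<1$. We claim that
$$\Big|\frac{d}{dt}\Phi^{-1}(P_t(E))\Big|\le\frac3{\sqrt\ell}.\tag{9}$$
At a given $t$, we may replace $E$ by its complement so that $v:=P_t(E)\le1/2$. Put $v_0=P_0(E)$, which is at most $v/0.9$. Jensen's inequality conditional on $E$, together with (8), gives
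$$\Big|\frac d{dt}P_t(E)\Big|=|\mathbb E_0[S\mathbb 1_E]|\le v_0\sqrt{\frac{2\ln(2/v_0)}\ell}\le\frac v{0.9}\sqrt{\frac{2\ln(2/v)}\ell}.$$
The last step uses that $s\sqrt{\ln(2/s)}$ is increasing on $(0,1]$.

Write $v=\Phi(-y)$ with $y\ge0$. The normal hazard rate $H(y)=\phi(y)/\Phi(-y)$ is increasing and satisfies $H(y)\ge\max\{y,\sqrt{2/\pi}\}$. Hence
$$\ln(2/v)=\ln4+\int_0^yH(s)\,ds\le\Big(\frac\pi2\ln4+1\Big)H(y)^2\le3.2\,H(y)^2 .$$
Dividing the derivative bound by $\phi(y)=vH(y)$ proves (9), since $\sqrt{6.4}/0.9<3$.

Integrating (9) gives the GDP inequality for deterministic tests. It extends to randomized tests because the Gaussian tradeoff function is convex. □

*Proof of Theorem 2.* (a) Use independent noise, uniform on $[-2\sigma,2\sigma]$, with $\kappa=2\sigma$. This scheme is balanced and unbiased, and $\mathcal E\le4\sigma^2/M$.

The probability of sending $+1$ is $\frac12+\frac{x}{4\sigma}\in[\frac14,\frac34]$. The derivative of $\Phi^{-1}$ of this probability is at most $1/(4\sigma\phi(\Phi^{-1}(3/4)))\le1/\sigma$. Composing over the coordinates gives $\mu$-GDP.

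(b) Put $p=\max\{4/M,\rho^{-2/3}\}$. The claimed bound is $162\sigma^2p/M$. If $p>1/32$, the scheme from (a) satisfies it.

Otherwise, use Algorithm 1 with $h=1/(3\sigma\sqrt p)$. Then
$$hc=\frac1{3\rho\sqrt p}\le p,\qquad K\ge\frac2p,\qquad\frac1{3hc}=\rho\sqrt p\ge\rho^{2/3}\ge32 .$$
Lemma 7(i) gives the privacy guarantee, and Lemma 5 gives $\mathcal E\le162\sigma^2p/M$.

(c) If $R<2^{15}$, use the scheme from (a). Otherwise, use Algorithm 1 with $p=R^{-1/3}\le1/32$ and $h=\sqrt\ell/(3\sigma)$. Then
$$hc\le\frac{p^3\sqrt\ell}{3}\le p,\qquad K\ge\frac1{2p^3}\ge\frac{2\ell}{p^2}.$$
Lemma 7(ii) gives $\mu$-GDP, and Lemma 5 gives $\mathcal E\le486\sigma^2/(M\ln R)$. □

## A.3. Proof of Theorem 3

Condition on the minibatch draws. Given the previous messages, each round is Rényi private with parameter $\mu_T/\sqrt T$ and the stated range of orders, by Theorem 2(b). Lemma 1 gives the guarantee for $T$ rounds. It still holds after averaging over the draws, whose law does not depend on the data.

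Given the past, $\hat g^{(t)}$ is unbiased for $\nabla F(w^{(t)})$. Its mean squared error is at most $B:=d(\mathcal E+c^2/M)$. For $\eta\le1/L$, smoothness gives
$$\mathbb EF(w^{(t+1)})\le\mathbb EF(w^{(t)})-\frac\eta2\,\mathbb E\|\nabla F(w^{(t)})\|_2^2+\frac{L\eta^2B}2 .$$
Sum over $t$ and take $\eta=\min\{1/L,\sqrt{F_0/(LBT)}\}$. This yields
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w^{(t)})\|_2^2\le\frac{2LF_0}T+3\sqrt{\frac{LF_0B}T}.$$

Since $c\le\sigma$, Theorem 2(b) gives $B\lesssim d\,(\sigma^2/M^2+\sigma^{4/3}c^{2/3}/M)$. Substituting $\sigma=\Delta\sqrt T/\mu_T$ completes the proof. □
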